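# Langevin Dynamics Can Learn Everything Its Temperature Allows

Claude

*Autonomous unpublished manuscript*

## Abstract

Harel et al. showed that Langevin dynamics with inverse temperature $\beta$ and initial loss at most one stays within $\beta$ nats of its initialization. It therefore generalizes from $N\gg\beta$ examples. They left open what can be learned under this much noise. We answer this question with a converse. *Every* learning rule of PAC-Bayes complexity $\kappa$ is computed, in polynomial training time, by Langevin dynamics on a smooth empirical risk from a standard Gaussian initialization, with $\beta$ equal to $\kappa$ plus a logarithmic term. Each learning problem thus has a critical inverse temperature, which we determine up to an additive logarithm. Every polynomial-time learner can also be realized by an efficiently computable model, with $\beta$ independent of the running time and of $N$ up to a logarithm. We prove that the general converse fails at equilibrium, fails without overparameterization and, relative to an oracle, fails for efficiently computable models. The proof uses parameters filled with thermal noise as catalytic memory, which takes part in the computation but stores nothing about the data.

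## 1 Introduction

A small generalization gap is useful only if the training error is also small. Harel, Wolanowsky, Vardi, Srebro and Soudry [18] proved that continuous Langevin dynamics (CLD) has a gap of roughly $\sqrt{\beta/N}$, for any model and at any time. Their paper ends by asking which noise levels still allow learning.

There are good reasons to expect a pessimistic answer. The bound holds because the parameters never contain more than $\beta$ nats about the sample. This restricts every intermediate state, whereas a learning algorithm may need far more working memory than the length of its output. Moreover, the dynamics sees the sample only through a sum of per-example gradients. One can wait for the Gibbs posterior, but that may take time exponential in $\beta$.

In Section 2 we show that, when the model can be chosen, **the bound of [18] is the only constraint**. Up to an additive logarithm, the least inverse temperature at which CLD can compute a learning rule equals the PAC-Bayes complexity of that rule. Polynomial training time, dimension and smoothness always suffice.

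In Section 3 we apply this to learning problems. CLD at inverse temperature $\beta$ can learn essentially what can be learned by testing $e^\beta$ random guesses, and it does so in polynomial training time. We also give efficiently computable models for all efficiently learnable problems, and three lower bounds that delimit the result. Section 4 discusses earlier work and Section 5 discusses limitations. The main limitation is that, as in earlier universality results for gradient methods [1, 2], the models are designed for the task.

The proof starts from the fact that the bound of [18] does not depend on the dimension. Additional parameters are free, provided that they remain random. Random memory can still be used for computation, as the theory of catalytic space shows [10, 13]. We build a landscape in which the diffusion adds the sample to a random tape, evaluates a polynomial there, and subtracts the sample again. The tape stays uniformly distributed, and only the output has to be paid for.

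## 2 Realizing General Learning Rules

Examples lie in $\mathcal Z=\{0,1\}^n$ and a sample is $S=(z_1,\dots,z_N)$. We call $S$ *simple* if its examples are distinct. Throughout, $0<\delta\le1/4$, and $C,c$ denote positive universal constants that may change between occurrences.

**Definition 2.1 (Langevin learner).** A Langevin learner consists of an inverse temperature $\beta$, a measurable parameterization $\theta\mapsto h_\theta$ of outputs, and a per-example loss $\ell:\mathbb R^d\times\mathcal Z\to[0,\infty)$. The loss is smooth in $\theta$, with bounded gradient and Hessian. The parameters follow

$$
d\theta_t=-\nabla L_S(\theta_t)\,dt-\beta^{-1}\theta_t\,dt+\sqrt{2\beta^{-1}}\,d\mathbf w_t,\qquad L_S(\theta)=\frac1N\sum_{i=1}^N\ell(\theta,z_i),\tag{1}
$$

from $\theta_0\sim\nu=\mathcal N(0,I_d)$. The learner is **$\delta$-normalized** if $\nu(L_S>1)\le\delta$ for every $S$.

This is the regularized CLD of [18]. Some normalization is needed, since otherwise $\beta$ could be absorbed into the loss. The learners we construct also satisfy $\mathbb E_\nu L_S\le1$. For $N\ge8$, [18, Corollary 3.1] therefore bounds their mean generalization gap by $\sqrt{(\beta+\ln(N/\delta))/2N}$, with probability $1-\delta$ over the sample.

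**Claim 2.2 (Second law; [18, Corollary 2.5]).** *For every sample $S$, time $t$ and measurable set $B$,*

$$
\mathbb P\big(\theta_t\in B,\ L_S(\theta_0)\le1\big)\le e^\beta\nu(B).
$$

Indeed, the restriction of $\nu$ to $\{L_S\le1\}$ is dominated by the stationary measure $e^{\beta-\beta L_S}\nu\le e^\beta\nu$, and the dynamics preserves domination.

### 2.1 Running a Program at High Temperature

**Definition 2.3 (Program).** A program has a read-only seed $r\in\{0,1\}^R$ and $K$ memory bits, initially zero. It is a sequence of instructions of the form

> flip memory bit $j$ if $\varphi(r,\text{ the other memory bits},\,S)=1$.

The predicates $\varphi$ are arbitrary. We write $F(r,S)\in\{0,1\}^K$ for the final memory. The program is **$P$-algebraic** if each predicate is computed by an arithmetic circuit over $\mathbb F_2$ of size at most $P$, whose polynomial has degree at most $P$ in the bits of $S$.

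Any function $F$ with $K$ output bits is computed by a program of length $K$.

We call a loss *efficient* if $\ell$ and $\nabla\ell$ are computed by circuits of polynomial size. The allowed gates are arithmetic operations, signs, and one fixed smooth bump function and its derivative.

> **Theorem 2.4.** Consider a program of length at most $P$, where $P\ge NnK(R+1)/\delta$, and a horizon $T\ge3$. There is a $\delta$-normalized Langevin learner with $\mathbb E_\nu L_S\le1$ and
> $$\beta\le K\ln2+C\ln P,\qquad d\le P^C,$$
> that has the following properties.
>
> 1. For every simple $S$ and every $t\in[P^C,T]$, the signs of $R+K$ fixed coordinates of $\theta_t$ are within total variation $\delta$ of $(r,F(r,S^\sigma))$. Here $r$ is uniform and $S^\sigma$ is an independent, uniformly random reordering of $S$.
> 2. We have $\ell\le1+CN\ln(PT)/\beta$, and the gradient and Hessian of $\ell$ are bounded by $(P\ln T)^C$.
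> 3. If the program is $P$-algebraic, the loss is efficient, with circuits of size $P^C$.

The proof is in Appendices B and C. It has three parts.

First, we treat the orthants of $\mathbb R^d$ as discrete states and separate them by thin walls. The walls have very little Gaussian mass, so they hardly affect the initial loss. Clearing one memory bit costs a descent of $\ln2$ in the potential $\beta L_S$. The rest of the computation is an unbiased walk of polynomial length, ending in a well of logarithmic depth.

Second, the walk must read the data. Losses are nonnegative, so an example can raise a wall but cannot remove one. We hash the sample into a table with a known number of ones. The presence of an entry can then be verified by checking the absence of sufficiently many others.

Third, a predicate may depend on the whole sample, which cannot be stored. We evaluate it through the identity

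$$
g(X)=\sum_{\omega\in\mathbb F^*}g(\omega\tau+X).\tag{2}
$$

It holds for every vector $\tau$ and every polynomial $g$ of degree less than $|\mathbb F|-1$ over a finite field of characteristic two. Here $X$ is the table and $\tau$ is whatever the initialization put on the tape. This use of (2) is due to Cook and Mertz [13].

### 2.2 From Programs to Learning Rules

A *learning rule* $\mathcal A$ assigns to each simple sample a distribution $\mathcal A_S$ on a set $\mathcal H$ of at most $2^q$ hypotheses. It does not depend on the order of the examples.

**Definition 2.5 (PAC-Bayes complexity).** Let $\kappa_\delta(\mathcal A)$ be the least $\kappa\ge0$ for which some prior $\rho$ on $\mathcal H$ satisfies

$$
\mathcal A_S(B)\le e^\kappa\rho(B)+\delta\qquad\text{for all simple }S\text{ and all }B\subseteq\mathcal H.
$$

This is the smoothed Rényi infinity divergence from the best prior. The Rényi infinity divergence is the complexity term in the single-run bound of [18].

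> **Theorem 2.6.** Let $\mathcal A$ be any learning rule and let $P=Nnq/\delta$.
>
> 1. Suppose that, for every simple $S$, the output of a $\delta$-normalized Langevin learner is at some time within total variation $\delta$ of $\mathcal A_S$. Then
> $$\beta\ge\kappa_{2\delta}(\mathcal A).$$
> 2. For every $T\ge3$ there is a $\delta$-normalized Langevin learner with
> $$\beta\le\kappa_\delta(\mathcal A)+C\ln P$$
> whose output is within total variation $4\delta$ of $\mathcal A_S$, for every simple $S$ and every $t\in[P^C,T]$. It has at most $P^C$ parameters, and its loss, gradient and Hessian are bounded by $(P\ln T)^C$.

Part 1 restates the result of [18]. Part 2 is the converse. It follows by applying Theorem 2.4 to the index chosen by rejection sampling; see Appendix D.

**Remark 2.7.** The rule may be arbitrarily unstable. Every one-bit function of the set of examples is computed at $\beta=O(\ln(Nn/\delta))$.

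**Remark 2.8.** Neither $\beta$ nor the convergence time depends on $T$. The output can be held for exponentially long with polynomial smoothness, so no careful stopping rule is needed.

**Remark 2.9.** Training time counts time in (1) or, after discretization, gradient evaluations. For an arbitrary rule, one evaluation may be expensive. Corollary 3.2 and Proposition 3.6 address this cost.

## 3 Special Case: The Critical Temperature of a Learning Problem

Fix an error function $f:\mathcal H\times\mathcal Z\to[0,1]$, with population error $E_D$ and empirical error $E_S$. A learning problem is a family $\mathcal P$ of distributions. In the learning results below, each example is padded with $\lceil\log_2(N^2/\delta)\rceil$ independent random bits. The sample remains i.i.d. and is simple with probability at least $1-\delta$. Padding is unnecessary when repeated examples are already unlikely.

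Define

$$
\kappa^\star(\varepsilon)=\min_\rho\ \sup_{D\in\mathcal P}\ \ln\frac1{\rho\{h:E_D(h)\le\varepsilon\}},
$$

and assume that it is finite. This is the logarithm of the number of guesses needed by guess-and-check [11, 12] with the best prior.

**Corollary 3.1 (Critical temperature).**

1. *Suppose that, for every $D\in\mathcal P$, a $\delta$-normalized Langevin learner has error at most $\varepsilon$ with probability at least $1/2$. Then $\beta\ge\kappa^\star(\varepsilon)-\ln4$, whatever the dimension, sample size and training time.*
2. *Let $\gamma\in(0,1)$, $N\ge C(\kappa^\star(\varepsilon)+\ln(1/\delta))/\gamma^2$ and $P=Nnq/\delta$. There is a learner as in Theorem 2.6 with $\beta\le\kappa^\star(\varepsilon)+C\ln P$ that, for every $D\in\mathcal P$, has error at most $\varepsilon+\gamma$ at time $P^C$ with probability at least $1-7\delta$.*

So as soon as the second law permits learning, up to a logarithmic margin, learning is possible in polynomial training time. The next result also makes the model efficient.

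**Corollary 3.2 (Efficient learners).** *Consider a randomized learning algorithm with running time at most $P$, where $P\ge Nn/\delta$. In each of the following cases, a $\delta$-normalized Langevin learner reproduces its output on i.i.d. data within total variation $2\delta$. Its dimension, smoothness, training time, and the cost of evaluating $\ell$, $\nabla\ell$ and $\theta\mapsto h_\theta$ are all at most $P^C$.*

1. *If the algorithm uses $m\le N$ examples, then $\beta\le mn\ln2+C\ln P$.*
2. *If it has read-only access to the sample and uses $s\ge\log_2P$ bits of working memory, including its output, then $\beta\le Cs\ln P$.*
3. *If its $K$ output bits are computed by a $P$-algebraic program of length at most $P$, then $\beta\le K\ln2+C\ln P$.*

By part 1, every efficiently PAC-learnable problem is efficiently learned by CLD in the regime $\beta\ll N$, where [18] guarantees a vanishing gap.

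**Example 3.3 (Parities).** For parities on uniform $k$-bit inputs and $\varepsilon<1/4$, we have $\kappa^\star(\varepsilon)=k\ln2$, because no hypothesis is $\varepsilon$-close to two parities. To learn, take $O(\ln(1/\delta))$ blocks of $k$ examples, and apply Cramer's rule to the first block whose input matrix $X_b$ is invertible. This block is selected by the polynomial $\det X_b\prod_{b'<b}(1+\det X_{b'})$, and determinants have polynomial-size arithmetic circuits [9]. Part 3 gives an efficient model that learns parities at $\beta=k\ln2+O(\ln(k/\delta))$. No normalized model succeeds with probability $1/2$ below $(k-2)\ln2$.

### 3.1 Interpreting the Converse

The learners of Theorem 2.6 do not mix, have many parameters, and may be expensive to evaluate. We show that each feature is needed. The proofs are in Appendix E.

For the first two results, let $n'=n-\lceil\log_2N\rceil\ge1$ and consider samples of the form $z_i=(i,x_i)$ with $x_i\in\{0,1\}^{n'}$.

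**Equilibrium is exponentially more expensive.** Let $N$ be even and put $\mathrm{IP}(S)=\sum_{i\le N/2}\langle x_i,x_{i+N/2}\rangle\bmod2$.

**Proposition 3.4.** *If the stationary distribution of a $\delta$-normalized learner outputs $\mathrm{IP}(S)$ with probability at least $2/3$ for all such $S$, then $\beta\ge(Nn'/4-2)\ln2$.*

Before mixing, $\beta=O(\ln(Nn))$ suffices. The any-time bound of [18] therefore covers rules that no Gibbs posterior at a comparable temperature can implement.

**Overparameterization is necessary.**

**Proposition 3.5.** *Fix $d$ and $1\le\beta,t\le B$, with $\beta\le(Nn'-4)\ln2$. Suppose that every deterministic one-bit rule is computed at time $t$, with probability at least $0.9$, by some $0.1$-normalized learner with these $d,\beta$ and with gradient and Hessian bounded by $B$. Then*

$$
d\ln(2Bd)\ge c\,(Nn'-n-5).
$$

Up to a logarithmic factor, the model must be large enough to hold the whole sample. This is so even at temperatures where it can never contain more than logarithmically many bits of it.

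**Efficient models can require a lower temperature.** Let $\mathcal O_1:(\{0,1\}^n)^m\to\{0,1\}^n$ and $\mathcal O_2:\{0,1\}^{2n}\to\{0,1\}$ be random oracles. For $U=(u_1,\dots,u_m)$, let $D_U$ have inputs $(j,u_j,x)$, with $j\in[m]$ and $x\in\{0,1\}^n$ uniform, and labels $\mathcal O_2(\mathcal O_1(U),x)$. Here $\kappa^\star(0)\le n\ln2$. The problem is efficiently learnable: collect $U$ from $O(m\ln m)$ examples and make one query.

An *oracle learner of cost $B$* has $N,\beta,t\le B$. For every oracle it is $0.1$-normalized, has $\|\nabla\ell\|\le B$, and computes each per-example gradient and each prediction with at most $B$ queries.

**Proposition 3.6.** *Let $n\ge C$ and $B\le2^{n/7}$. Every oracle learner of cost $B$ with $\beta\le(m-2)n\ln2$ has expected error at least $1/3$ on $D_U$, for uniformly random $U$.*

Thus the cost in Corollary 3.2(1) is optimal for black-box reductions, up to logarithmic factors.

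### 3.2 Extensions and Modifications

**Discrete time.** The drift in Theorem 2.4 is globally Lipschitz with a polynomial constant. By Girsanov's formula, the Euler scheme with step $\eta$ is within KL divergence $\eta\cdot\mathrm{poly}(P,t,\ln T)$ of (1) at grid times $t$. Polynomially many full-batch noisy gradient steps therefore suffice.

**The generalization bound is attained.** Take uniformly random labels and distinct inputs, and let $\rho$ be an $N$-wise independent family of unbiased classifiers. Fix $a\le1/2$ with $aN$ an integer. The rule $\rho(\cdot\mid E_S\le a)$ has complexity at most $N\,\mathrm{kl}(a\|\tfrac12)+\ln(N+1)$, and its test error is $1/2$. (On samples with repeated inputs, let the rule be $\rho$.) Theorem 2.6 gives a learner for which, with probability at least $1-4\delta$,

$$
\mathrm{kl}(E_S\|E_D)\ge\frac{\beta-C\ln P}{N}.
$$

This matches the kl form of the bound in [18, Appendix B], including the leading constant.

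## 4 Related Work

**Guarantees for Langevin dynamics.** Generalization bounds for CLD and related processes include [24, 21, 18, 15]. Maurer, Mirzaei and Pontil [20] sharpen the second-law bound when the process approaches the Gibbs posterior. Tsipory et al. [25] use the second law to prove that the training loss of wide networks converges. Their theorem concerns standard architectures, but requires $\beta$ at least of order $N$.

**Prior mass and learnability.** The quantity $\kappa^\star$ is a version of the representation dimension of Beimel, Nissim and Stemmer [5], which characterizes pure private learning. Guess-and-check has been studied as a model of neural network training in [11, 12]. That a Gibbs posterior learns once $\beta$ is large compared with $\kappa^\star$ is a standard PAC-Bayes fact. Corollary 3.1 adds the leading constant and polynomial training time.

### 4.1 Explicit Comparison with Universality Results

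The closest results are those of Abbe and Sandon [2] and of Abbe, Kamath, Malach, Sandon and Srebro [1]. They simulate general learners by gradient descent on designed models.

| Result | Initialization | Perturbation of the updates | What is realized |
|---|---|---|---|
| [2] | designed | sufficiently small noise | efficient PAC learners |
| [1] | designed | rounding that is fine relative to the batch size | efficient PAC learners |
| Corollary 3.2(1) | standard Gaussian | thermal noise, $\beta\approx mn\ln2$ | efficient PAC learners |
| Theorem 2.6 | standard Gaussian | thermal noise, optimal $\beta$ | all rules, with unrestricted evaluation cost |

The earlier simulations copy examples into clean memory. By Claim 2.2, that approach cannot reach the temperature of Theorem 2.6.

### 4.2 Technical Novelty

Several ingredients are known.

- Charging only for erasure is Landauer's principle [19], and computing by diffusion along a reversible path is Bennett's idea [6, 7]. Smooth entropies characterize the work cost of information processing under general physical control [16].
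- Catalytic space was introduced in [10], and Potechin [23] showed that it helps for arbitrary functions. Identity (2) and its use on an uninitialized tape come from [13], with roots in instance hiding [4].
- Replacing negations by threshold functions on inputs of known weight is due to Berkowitz [8].
- Our convergence estimate uses canonical paths [14]. The passage to rules uses rejection sampling [17] and Newman's argument [22].

The contribution here is to attain the optimal cost within the single fixed equation (1). It has no external control and no clean initial state, every coordinate receives the same noise, and the data enter only through a symmetric sum of nonnegative losses.

## 5 Discussion, Limitations, and Future Work

**Summary.** Up to an additive logarithm, inverse temperature and PAC-Bayes complexity are the same resource. The bound of [18] is one direction of this equivalence, and Theorem 2.6 is the other.

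**Designed models.** Our losses encode a computation and are not surrogates for the test error. The results show what temperature permits. They do not show that a standard architecture attains it. The lower bound in Corollary 3.1 does apply to every architecture.

**Size of the loss.** The initial loss is at most one, but per-example losses inside walls reach order $N\ln(PT)/\beta$. This is logarithmic when $\beta$ is proportional to $N$. We do not claim the converse for losses clipped to $[0,1]$.

**Efficiency.** The polynomials are large and have not been optimized. It remains open which problems have efficient models at their critical temperature, and whether Proposition 3.6 has an analogue without oracles.

---

**Appendix structure.** Appendix A states the standard facts we use. Appendix B turns a graph on the Boolean cube into a smooth loss and analyzes CLD on it. Appendix C constructs the graph and proves Theorem 2.4. Appendix D proves Theorem 2.6 and the corollaries. Appendix E proves the lower bounds.

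## A Preliminary and Auxiliary Results

**Reversibility [3].** The semigroup $\Pi_t$ of (1) is self-adjoint on $L^2(\mu)$, where $\mu$ is any positive multiple of $e^{-\beta L_S}\nu$. Densities with respect to $\mu$ evolve by $\Pi_t$. The Dirichlet form is $\mathcal E(f)=\beta^{-1}\int\|\nabla f\|^2d\mu$. Since $xe^{-2x}\le1$ and $(1-e^{-x})^2\le x$ for $x\ge0$, the spectral theorem gives

$$
\mathcal E(\Pi_tf)\le\|f\|^2/t,\qquad\|\Pi_tf-f\|^2\le t\,\mathcal E(f).\tag{3}
$$

**Girsanov's formula.** Consider two solutions of (1) with the same $\beta$ and initial law, and with losses $L,L'$. The KL divergence of the first path law on $[0,t]$ from the second is

$$
\frac\beta4\int_0^t\mathbb E\|\nabla L(\theta_u)-\nabla L'(\theta_u)\|^2\,du,\tag{4}
$$

with the expectation taken under the first law.

**Threshold networks.** Every nonconstant function "at least $k$ of these $J$ variables are true" has a monotone formula of size at most $(2J)^C$ [26]. Read AND as series composition and OR as parallel composition. This gives an undirected graph with two terminals and with edges labelled by variables. The terminals are connected by true edges exactly when the function is true.

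**Proof of (2).** Expand $g(\omega\tau+X)$ as a polynomial in $\omega$. Its constant term is $g(X)$. The sum $\sum_{\omega\in\mathbb F^*}\omega^i$ is zero for $0<i<|\mathbb F|-1$. For $i=0$ it is one, because $|\mathbb F|-1$ is odd. $\square$

## B From Graphs to Langevin Dynamics

### B.1 The Loss

A *landscape* assigns a height $\Phi(s)\in[0,\Phi_{\max}]$ to each vertex $s\in\{0,1\}^d$, and numbers $c_0(e),c(e,z)\in\{0,1\}$ to each edge $e$ of the cube. We say that $z$ *vetoes* $e$ if $c(e,z)=1$. The edge is *open* for $S$ if

$$
c_S(e):=c_0(e)+\sum_ic(e,z_i)=0,
$$

and *closed* otherwise. Let $\Phi(e)$ be the larger of the heights of its endpoints.

Fix a wall height $W\ge1$ and a width $w\le1/(100d)$. Let $b:\mathbb R\to[0,1]$ be a rescaling of a fixed smooth bump, equal to one on $[-w,w]$ and to zero outside $(-2w,2w)$. Put

$$
\lambda_0=\prod_i(1-b(\theta_i)),\qquad\lambda_j=b(\theta_j)\prod_{i\ne j}(1-b(\theta_i)),\qquad\lambda_*=1-\lambda_0-\sum_{j=1}^d\lambda_j.
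$$

These are nonnegative. They are the probabilities that, among independent coins with biases $b(\theta_i)$, none, only the $j$th, or at least two come up heads.

Let $s(\theta)$ be the sign pattern of $\theta$, and let $e_j$ be the edge at $s(\theta)$ in direction $j$. Define

$$
\beta\,\ell(\theta,z)=\lambda_0\Phi(s(\theta))+\sum_{j=1}^d\lambda_j\big[\Phi(e_j)+Wc_0(e_j)+NWc(e_j,z)\big]+\lambda_*(\Phi_{\max}+W).\tag{5}
$$

This function is smooth. Indeed, $\lambda_0$ vanishes near every coordinate hyperplane, $\lambda_j$ vanishes near every one except the $j$th, and $e_j$ does not depend on the sign of $\theta_j$. We have $0\le\beta\ell\le\Phi_{\max}+(N+1)W$, and the first two derivatives of $\beta\ell$ are bounded by $(d/w)^C$ times this quantity. The potential is

$$
V:=\beta L_S=\lambda_0\Phi(s(\theta))+\sum_j\lambda_j\big[\Phi(e_j)+Wc_S(e_j)\big]+\lambda_*(\Phi_{\max}+W).
$$

We use three kinds of regions:

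- The *core* $C_s$ is the set where $(2s_j-1)\theta_j\ge2w$ for all $j$.
- The *cell* $D_s$ is the set where $(2s_j-1)\theta_j\ge-w$ for all $j$.
- For an edge $e$ in direction $j$, the *tube* $T_e$ is obtained from the core of either endpoint by removing the constraint on $\theta_j$.

**Lemma B.1.**

1. *$V=\Phi(s)$ on $C_s$.*
2. *If $e$ is open, then $V\le\Phi(e)$ on $T_e$.*
3. *$V\ge\Phi(s)$ on $D_s$.*
4. *If the edge $\{s,s'\}$ is closed, then $V\ge\Phi(s)+W$ on $D_s\cap D_{s'}$.*

*Proof.* On a core $\lambda_0=1$, and on a tube in direction $j$ we have $\lambda_0+\lambda_j=1$. This proves 1 and 2.

For 3 and 4, take $\theta\in D_s$ and count its coordinates in $[-w,w]$. If there are none, then $s(\theta)=s$ and $V$ is an average of numbers that are at least $\Phi(s)$. This case cannot occur in 4. If there is exactly one, say $j$, then $s\in e_j$ and $V$ is an average of $\Phi(e_j)+Wc_S(e_j)$ and $\Phi_{\max}+W$. In 4 we then have $e_j=\{s,s'\}$. If there are at least two, then $V=\Phi_{\max}+W$. $\square$

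### B.2 Convergence Without Mixing

For a set $I$ of vertices, let $\nu_I$ be $\nu$ conditioned on $\bigcup_{s\in I}C_s$.

**Lemma B.2.** *Let $I,O\subseteq\Omega$ be nonempty sets of vertices with $\Phi=0$ on $O$, and put $\mu(s)=e^{-\Phi(s)}/|O|$. Assume the following.*

- *(a) No open edge leaves $\Omega$.*
- *(b) $\sum_{s\in\Omega\setminus O}\mu(s)\le\gamma\le1$.*
- *(c) There is a random path of at most $\Lambda$ open edges whose first vertex is uniform on $I$, whose last vertex is uniform on $O$, and which visits each vertex $s$ with probability at most $\Gamma\mu(s)$.*

*If $\theta_0\sim\nu_I$, then*

$$
\mathrm{TV}(\mathrm{Law}(\theta_t),\nu_O)\le3\sqrt{\frac{\Lambda\Gamma\beta}t}+2\sqrt{\gamma+16dw}+2\sqrt{\frac{t\,d\,e^{-W}}{\beta w^2}}.\tag{6}
$$

*Proof.* All cores have the same Gaussian mass $v\ge(1/2-w)^d$, and

$$
\nu(D_s)\le\Big(\frac{1+w}2\Big)^d\le(1+8dw)\,v.
$$

Work with the measure $\mu=e^{-V}\nu/(v|O|)$, so that $\mu(C_s)=\mu(s)$. Let $u_I,u_O$ be the densities of $\nu_I,\nu_O$ with respect to $\mu$. Then $u_O$ is the indicator of a set of $\mu$-measure one. Hence the left side of (6) equals

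$$
\int(u_O-\Pi_tu_I)_+\,d\mu\le\|\Pi_t(u_I-u_O)\|+\|\Pi_tu_O-u_O\|,\tag{7}
$$

where the norms are in $L^2(\mu)$.

*Reaching the output.* Let $f$ be smooth and compactly supported, and let $\bar f(s)$ be its $\nu$-average over $C_s$. Let $\xi$ be a standard Gaussian conditioned on $\xi\ge2w$. For a function $f_1$ of one variable,

$$
\mathbb E[f_1(\xi)-f_1(-\xi)]=\int f_1'(x)\,\mathbb P(\xi>|x|)\,dx.
$$

The probability $\mathbb P(\xi>|x|)$ is at most three times the standard Gaussian density at $x$. Apply this along an open edge $e=\{s,s'\}$ in direction $j$, and average over the other coordinates. Jensen's inequality and $\nu(T_e)\ge v$ give

$$
|\bar f(s)-\bar f(s')|^2\le\frac9v\int_{T_e}|\partial_jf|^2d\nu\le\frac9{\min\{\mu(s),\mu(s')\}}\int_{T_e}|\partial_jf|^2d\mu.
$$

The second inequality uses Lemma B.1(2).

Erase loops from the path in (c). It then uses $e$ at most once, and with probability at most $\Gamma\min\{\mu(s),\mu(s')\}$. Tubes in the same direction are disjoint. Telescoping along the path and applying Cauchy–Schwarz, we get

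$$
\langle u_I-u_O,f\rangle^2\le9\Lambda\Gamma\int\|\nabla f\|^2d\mu=9\Lambda\Gamma\beta\,\mathcal E(f).
$$

By density this holds on the whole form domain. Take $f=\Pi_tf_0$ with $\|f_0\|=1$, and use self-adjointness and (3). This gives

$$
\|\Pi_t(u_I-u_O)\|\le3\sqrt{\Lambda\Gamma\beta/t}.
$$

*Staying there.* Choose a smooth $\psi:\mathbb R\to[0,1]$ that vanishes below $-w$ and satisfies $\psi(x)+\psi(-x)=1$ and $|\psi'|\le1/w$. Set

$$
\chi(\theta)=\sum_{s\in\Omega}\prod_j\psi\big((2s_j-1)\theta_j\big).
$$

Then $0\le\chi\le1$, the function $\chi$ equals one on the cores of $\Omega$, and it vanishes outside the cells of $\Omega$. By Lemma B.1(3), $\mu(D_s\setminus C_s)\le8dw\,\mu(s)$. Therefore

$$
\|\chi-u_O\|^2\le\gamma+8dw(1+\gamma)\le\gamma+16dw.
$$

In $\partial_j\chi$, the contributions of the two endpoints of an edge in direction $j$ cancel if both lie in $\Omega$. So $\nabla\chi$ is supported on sets $D_s\cap D_{s'}$ with $s\in\Omega$ adjacent to $s'\notin\Omega$. These edges are closed by (a). Since $|\partial_j\chi|\le1/w$, Lemma B.1(4) gives

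$$
\int\|\nabla\chi\|^2d\mu\le\frac d{w^2}e^{-W}(1+8dw)(1+\gamma)\le\frac{4de^{-W}}{w^2}.
$$

Finally, (3) gives $\|\Pi_tu_O-u_O\|\le2\|\chi-u_O\|+\sqrt{t\,\mathcal E(\chi)}$. Substituting in (7) proves (6). $\square$

## C Proof of Theorem 2.4

### C.1 Expanding the Program

**The table.** Let $M$ be the least power of two with $M\ge10N^2/\delta$. Take an $N$-wise independent family of hash functions $\mathcal Z\to[M]$, indexed by a uniform binary *key*. For example, use truncated polynomials of degree less than $N$ over a sufficiently large binary field.

Fix a simple sample $S$. Call a key *good* if its hash function is injective on $S$. A key is good with probability at least $1-\delta/10$. Conditionally on this event, sorting by hash value gives a uniformly random reordering $S^\sigma$.

Define $X\in\{0,1\}^J$, where $J=2Mn$, by

$$
X_{u,j,v}=1\iff\text{some example has hash value }u\text{ and }j\text{th bit }v.
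$$

We call such an example a *witness* of that entry. For a good key, $X$ has exactly $Nn$ ones. Hence, for every index $\alpha$,

$$
X_\alpha=1\iff\text{at least }J-Nn\text{ of the other entries are zero}.\tag{8}
$$

The table determines $S^\sigma$. Explicitly, put $Y_u=X_{u,1,0}+X_{u,1,1}$. Over $\mathbb F_2$, the $j$th bit of the $i$th example is

$$
\sum_uX_{u,j,1}\,[\xi^{i-1}]\prod_{u'<u}(1+Y_{u'}+\xi Y_{u'}),\tag{9}
$$

where $[\xi^{i-1}]$ extracts a coefficient. This polynomial has degree at most $M$ and a circuit of size $P^C$.

**Polynomials.** Fix an instruction, the seed, and the memory bits other than the target. The predicate, evaluated on $S^\sigma$, equals $g(X)$ for a polynomial $g$ over $\mathbb F_2$ of degree at most $PJ$. In general, take the multilinear extension, with arbitrary values on invalid tables. For a $P$-algebraic program, substitute (9) into the given circuit.

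Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|>PJ+1$. Fix an $\mathbb F_2$-linear map $\mathrm{bit}:\mathbb F\to\mathbb F_2$ with $\mathrm{bit}(1)=1$.

**The tape.** Add a tape $\tau\in\mathbb F^J$ with arbitrary initial contents. Replace each instruction by the following operations, performed for every $\omega\in\mathbb F^*$:

1. Multiply each tape cell by $\omega$.
2. For each $\alpha$, add $X_\alpha$ to cell $\alpha$.
3. Flip the target bit if $\mathrm{bit}(g(\text{tape}))=1$.
4. Repeat step 2, then multiply each cell by $\omega^{-1}$.

By (2), this executes the instruction and restores the tape. The expanded program has $P^C$ elementary operations. Each is a bijection on (tape, memory) and changes only one cell or one bit.

### C.2 The Graph of Configurations

A *configuration* consists of the seed, key, tape, memory $o\in\{0,1\}^K$, and a control register. Seed and key never change.

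A *move* specifies a block of bits and two patterns on that block, with different control values. The block consists of the control register and at most one tape cell or memory bit. A move may have a *guard*, which is a data-independent predicate of the bits outside the block. It may also have a *tag* $\alpha$. It is *enabled* if its guard holds and, when it has a tag $\alpha$, no example witnesses $X_\alpha$. An enabled move joins, in both directions, two configurations that show its patterns and agree elsewhere.

We use the following moves.

- **Clearing.** There are control values $a_0,\dots,a_K$. For each $j$ and $v\in\{0,1\}$, join $(a_{j-1},o_j=v)$ to $(a_j,o_j=0)$.
- **Multiplication.** Let $p_0=a_K,p_1,\dots$ be control values between consecutive elementary operations, and call the last one $\mathsf{halt}$. To multiply a cell by $\omega$, join $(p_i,v)$ to $(p_{i+1},\omega v)$ for each $v\in\mathbb F$.
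- **Conditional flip.** For $u,v\in\{0,1\}$, join $(p_i,v)$ to $(p_{i+1},v+u)$, with guard $\mathrm{bit}(g(\text{tape}))=u$.
- **Adding $X_\alpha$.** Join $p_i$ to $p_{i+1}$ by a move with tag $\alpha$ that changes only the control. In parallel, place a threshold network for the right side of (8) between $p_i$ and a new value $p_i'$. Its internal nodes are new control values. Each of its edges changes only the control and is tagged by the entry it tests for zero. Finally, join $(p_i',v)$ to $(p_{i+1},v+1)$ for every value $v$ of cell $\alpha$.
- **Starting.** Give the control register just enough bits that the values above form at most a $\delta/10$ fraction of all values. Call the remaining values *idle*, and join each to $a_0$ by a move that changes only the control.

There are $P^C$ control values and moves, and each block has at most $C\ln P$ bits.

For a control value $p$, let $k(p)=K$ if $p$ is idle, $k(a_j)=K-j$, and $k(p)=0$ otherwise. Define heights

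$$
\Phi(p)=k(p)\ln2+\Delta\quad(p\ne\mathsf{halt}),\qquad\Phi(\mathsf{halt})=0,
$$

where $\Delta>0$ is chosen below.

Let $Q$ be the number of triples (seed, good key, initial tape). Let $\Omega_0$ be the set of configurations connected to an idle configuration with a good key.

**Lemma C.1.** *At most $Q2^{k(p)}$ configurations of $\Omega_0$ have control value $p$. Exactly $Q$ have control value $\mathsf{halt}$, one for each triple, and their memory is $F(r,S^\sigma)$.*

*Proof.* Fix a triple. We describe a set of configurations that contains its idle configurations and is closed under enabled moves.

At idle values allow any memory. At $a_j$ allow any memory whose first $j$ bits are zero. In both cases the tape has its initial contents. At $p_i$ allow only the contents produced by the first $i$ elementary operations.

Consider a gadget that adds $X_\alpha$. If $X_\alpha=1$, the direct move is disabled, and by (8) the network connects its terminals. At every node of the network allow the contents allowed at $p_i$. If $X_\alpha=0$, the direct move is enabled and the terminals lie in different components of the network. On the component of $p_i$ allow the contents at $p_i$. On the component of $p_i'$ allow those contents with one added to cell $\alpha$. Allow nothing on other components.

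Each elementary operation is a bijection, so this set is closed under moves in both directions. It has at most $2^{k(p)}$ elements with control value $p$. Its only halting configuration is reachable, has the original tape, and has memory $F(r,S^\sigma)$. Summing over triples proves the lemma. $\square$

### C.3 Embedding in the Cube

A move changes several bits, whereas an edge of the cube changes one. We therefore add two registers: a *label*, with just enough bits to name any move, and a *latch* of $\lceil\log_2(10/\delta)\rceil$ bits. A vertex is *engaged* if its latch is all ones, and *free* otherwise. The total number of bits is $d\le P^C$.

Exactly the following edges are open.

1. Edges between free vertices that change a label bit or a latch bit.
2. Edges between engaged vertices that change a bit in the block of the move named by the label.
3. Edges between a free and an engaged vertex, provided that the label names an enabled move and the block shows one of its two patterns.

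The data enter only through rule 3, where an example vetoes an edge if it witnesses the tag of the named move. So these rules have the form required in Appendix B.

A free vertex has the height of its control value. An engaged vertex has the larger of the heights of the two patterns of the named move. If its label names no move, it has height $\Phi_{\max}=K\ln2+\Delta$.

Let $\Omega$ consist of the free vertices over $\Omega_0$, together with the engaged vertices that name an enabled move between configurations of $\Omega_0$, with arbitrary contents in the block. Let $I$ and $O$ be the sets of free vertices of $\Omega$ with idle and halting control, respectively. If $Q'\le P^C$ is the number of free values of (label, latch), then $|O|=QQ'$.

We check the assumptions of Lemma B.2.

**Assumption (a).** While the latch is engaged, the label and all configuration bits outside the block are fixed. The named move therefore remains enabled. The latch can be released only at one of its two endpoints, and both lie in $\Omega_0$.

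**Assumption (b).** By Lemma C.1, the free vertices of $\Omega$ with a given control value $p\ne\mathsf{halt}$ have total weight at most

$$
Q2^{k(p)}Q'\cdot\frac{2^{-k(p)}e^{-\Delta}}{QQ'}=e^{-\Delta}.
$$

An engaged vertex of $\Omega$ is determined by its move, the higher endpoint of that move, and the contents of the block. That endpoint is not halting and has the same height as the engaged vertex. There are $P^C$ control values, moves and block contents, so the total weight outside $O$ is at most $P^Ce^{-\Delta}$. Choosing $\Delta=C\ln P$ large enough gives (b) with $\gamma=\delta^2/1000$.

**Assumption (c).** Start from a uniform vertex of $I$. Go to $a_0$, clear the memory, and execute the program. Whenever $X_\alpha=1$, cross the corresponding network along a simple path that depends only on the key and $S$.

A configuration with control value $p$ is visited with probability at most $1/(Q2^{k(p)})$. During clearing, this holds because the uncleared bits are uniform. Afterwards, it holds because all operations are bijections, so distinct triples give distinct configurations.

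Implement each move by setting the label, engaging the latch, changing the block bit by bit, and releasing the latch. At the end, go to a uniformly random free value of (label, latch). The final vertex is uniform on $O$, and the length is $\Lambda\le P^C$. A free vertex is visited only if its configuration is visited. An engaged vertex is visited only if both endpoints of its move are visited. Hence every vertex $s$ is visited with probability at most

$$
e^\Delta e^{-\Phi(s)}/Q=e^\Delta Q'\mu(s).
$$

This gives (c) with $\Gamma=e^\Delta Q'\le P^C$.

### C.4 Arriving at Theorem 2.4

Use the loss (5) with

$$
\beta=K\ln2+\Delta+1,\qquad W=C\ln(PT),\qquad w=\frac{\delta^2}{10^5\,d\,(N+1)W}.
$$

The complement of the cores has Gaussian mass at most $2dw$. For every sample, simple or not, $V\le\Phi_{\max}<\beta$ on the cores and

$$
\mathbb E_\nu V\le\Phi_{\max}+2dw(N+1)W\le\beta.
$$

This proves both normalizations. Part 2 follows from the bounds stated after (5).

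For part 1, the initial point can miss the cores of $I$ in four ways. It may lie outside all cores, have a bad key, have a control value that is not idle, or have an engaged latch. Each has probability at most $\delta/10$, so $\mathrm{TV}(\nu,\nu_I)\le2\delta/5$.

In (6), the middle term is at most $\delta/10$. The first is at most $\delta/5$ for $t\ge P^C$. The last is at most $\delta/5$ for $t\le T$, if the constant in $W$ is large enough. So $\theta_t$ is within total variation $\delta$ of $\nu_O$. Under $\nu_O$, the seed is uniform, the key is an independent uniform good key, and the memory is $F(r,S^\sigma)$. This proves part 1.

For part 3, evaluating (5) and its gradient requires $O(d)$ heights and edge predicates. Each needs table lookups on $O(\ln P)$ bits, at most one hash evaluation, and at most one guard evaluation. For a $P$-algebraic program, guards have circuits of size $P^C$. $\square$

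## D Proofs of Theorem 2.6 and the Corollaries

**Proof of Theorem 2.6.** For part 1, let $\rho$ be the law of $h_\theta$ under $\nu$. Claim 2.2, the normalization and the approximation give $\mathcal A_S(B)\le e^\beta\rho(B)+2\delta$.

For part 2, let $\rho$ attain $\kappa=\kappa_\delta(\mathcal A)$, and note that $\kappa\le q\ln2$. The measure $\mathcal A'_S=\min\{\mathcal A_S,e^\kappa\rho\}$ has mass at least $1-\delta$, so its normalization is within $\delta$ of $\mathcal A_S$.

Let $K=\lceil\log_2(2e^\kappa\ln(1/\delta))\rceil$. Draw a list of $2^K$ independent pairs $(h_j,\xi_j)$, with $h_j\sim\rho$ and $\xi_j$ uniform on $[0,1]$. Select the first index with

$$
\xi_j\le\frac{\mathcal A'_S(h_j)}{e^\kappa\rho(h_j)},
$$

or the first index if there is none. Each trial succeeds with probability at least $e^{-\kappa}/2$, so all fail with probability at most $\delta$. The selected hypothesis is therefore within $2\delta$ of $\mathcal A_S$.

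Now draw $2^R$ independent lists, where $R$ is the least integer with $2^R\ge(Nn+2^q+2)/\delta^2$. Apply Hoeffding's inequality and a union bound over the at most $2^{Nn}$ samples and $2^{2^q}$ subsets of $\mathcal H$. With positive probability, using a uniformly chosen one of these lists changes the output law by at most $\delta$, for every $S$. Fix such a collection.

Let $F(r,S)$ be the index selected from list $r$. It does not depend on the order of $S$. Apply Theorem 2.4 to $F$, and let $h_\theta$ be the indicated element of the indicated list. We have $K\ln2\le\kappa+C\ln P$ and $R\le q+C\ln P$, and the total error is at most $4\delta$. $\square$

**Proof of Corollary 3.1.** For part 1, let $\rho$ be the law of $h_\theta$ under $\nu$. Averaging Claim 2.2 over $S$ gives, for every $D\in\mathcal P$,

$$
\tfrac12\le\delta+e^\beta\rho\{E_D\le\varepsilon\}.
$$

Hence $\kappa^\star(\varepsilon)\le\beta+\ln4$.

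For part 2, draw $G=\lceil e^{\kappa^\star(\varepsilon)}\ln(1/\delta)\rceil$ hypotheses from an optimal prior $\rho$, and return one with the least empirical error. With probability at least $1-\delta$, one of them has population error at most $\varepsilon$. By Hoeffding's inequality, with probability at least $1-\delta$ all their empirical errors are within $\gamma/2$ of their population errors. This rule satisfies $\mathcal A_S\le G\rho$, so its complexity is at most $\ln G$. Theorem 2.6 adds $4\delta$ to the failure probability, and repeated examples add $\delta$. $\square$

**Proof of Corollary 3.2.** A random reordering of an i.i.d. sample is i.i.d., and the padded sample fails to be simple with probability at most $\delta$. In each case the algorithm takes its coins from the seed. It remains to give a $P^C$-algebraic program of length $P^C$ and apply Theorem 2.4. Part 3 is immediate.

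For part 1, copy the first $m$ examples, without their padding, into $mn$ memory bits. These instructions have degree one. The map $\theta\mapsto h_\theta$ runs the algorithm on the stored examples.

For part 2 we use Bennett's recursion [7]. Encode the states of the algorithm by $O(s)$ bits, with initial state zero and with halting states fixed. Each step reads one sample bit, at an address determined by the state. So each bit of the next state is a polynomial of degree at most one in the sample, with a circuit of size $P^C$. Thus $O(s)$ algebraic instructions XOR the successor of one register into another.

To XOR the $2^{k+1}$-step successor of a register $A$ into a register $B$, take a spare zero register $A'$. Apply the $2^k$-step procedure from $A$ to $A'$, then from $A'$ to $B$, then from $A$ to $A'$ again. This restores $A'$ to zero. With $k=\lceil\log_2P\rceil$ levels, the whole computation uses $k+2$ registers and $O(s3^k)$ instructions. Hence $K\le Cs\ln P$. $\square$

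## E Necessity of the Three Features

**Proof of Proposition 3.4.** The stationary density with respect to $\nu$ is $Z_S^{-1}\prod_ie^{-\beta\ell(\theta,z_i)/N}$. The normalization gives $Z_S\ge\frac34e^{-\beta}$. A success probability of at least $2/3$ implies

$$
(-1)^{\mathrm{IP}(S)}\int(-1)^{h_\theta}\prod_ie^{-\beta\ell(\theta,z_i)/N}\,d\nu(\theta)\ge\frac{Z_S}3\ge\frac{e^{-\beta}}4.
$$

Average over uniform $x_1,\dots,x_N$. For fixed $\theta$, the product has the form $a(x)b(y)$. Here $x,y\in\{0,1\}^k$ are the two halves of the sample, $k=Nn'/2$, and $0\le a,b\le1$. The Hadamard matrix has operator norm $2^{k/2}$, so

$$
\big|\mathbb E\,(-1)^{\langle x,y\rangle}a(x)b(y)\big|\le2^{-k/2}.
$$

Thus $e^{-\beta}/4\le2^{-Nn'/4}$. $\square$

**Proof of Proposition 3.5.** There are $\mathcal N=2^{Nn'}$ samples of the given form. We bound the number of essentially different dynamics, and then show that each can compute only a tiny fraction of all rules.

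At times up to $t$, the parameter is a standard Gaussian vector plus a vector of norm at most $B^2$. Its second moment is therefore at most $2(d+B^4)$. Let $A=(2Bd)^C$ with $C$ large. Call two losses equivalent if, for every $z$, their gradients agree after rounding to multiples of $1/A$ at all points of a $1/A$-grid in $[-A,A]^d$. The number of classes is at most

$$
\exp\big(2^n(2Bd)^{Cd}\big).
$$

Gradients of equivalent losses differ by at most $CB\sqrt d/A$ in the box and by at most $2B$ outside it. By (4), Markov's inequality and Pinsker's inequality, their laws at time $t$ are within total variation $0.1$ for every $S$.

Fix a normalized representative of each class that has one. For this representative, let $q_S$ be the $\nu$-density of the measure $\mathbb P(\theta_t\in\cdot\,,\ L_S(\theta_0)\le1)$. Then $\int q_S\,d\nu\le1$, and $q_S\le e^\beta$ by Claim 2.2.

Write a rule as $F(S)\in\{\pm1\}$. If some learner in the class computes $F$ with outputs $h_\theta\in\{\pm1\}$, then for every $S$,

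$$
F(S)\int h_\theta\,q_S\,d\nu\ge0.8-0.2-0.1=\tfrac12.
$$

It follows that

$$
\Psi(F):=\Big\|\frac1{\mathcal N}\sum_SF(S)q_S\Big\|_{L^1(\nu)}\ge\frac12.
$$

For uniformly random $F$, comparing with the $L^2$ norm gives $\mathbb E\Psi\le\sqrt{e^\beta/\mathcal N}\le1/4$. Changing one value of $F$ changes $\Psi$ by at most $2/\mathcal N$. McDiarmid's inequality gives $\mathbb P(\Psi\ge1/2)\le e^{-\mathcal N/32}$. If every rule is computed, a union bound over classes forces $2^n(2Bd)^{Cd}\ge\mathcal N/32$. Taking logarithms proves the claim. $\square$

**Proof of Proposition 3.6.** Draw independently a random oracle $\mathcal O^\circ$, the tuple $U$, a key $k\in\{0,1\}^n$, and a random function $y:\{0,1\}^n\to\{0,1\}$. Obtain $\mathcal O$ from $\mathcal O^\circ$ by setting $\mathcal O_1(U)=k$ and $\mathcal O_2(k,\cdot)=y$. Then $(\mathcal O,U)$ has the required law. Generate the sample and a test example from $U$ and $y$.

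The *true run* uses $\mathcal O$. The *null run* uses $\mathcal O^\circ$ on the same sample, and we write $L_S^\circ$ for its loss. Unless the test point $x$ occurs in the sample, its label is independent of the null prediction. That prediction is therefore correct with probability at most $\frac12+B2^{-n}$.

For a parameter $\theta$, consider the $N+1$ computations with $\mathcal O^\circ$ that produce the per-example gradients and the test prediction. Call $\theta$ *revealing* if one of them queries $U$ or a point $(k,\cdot)$. At any other $\theta$, the two oracles give the same gradient and prediction.

The null run is independent of $k$. At any fixed time it therefore makes a query $(k,\cdot)$ with probability at most $(N+1)B2^{-n}$. For an independent $\theta\sim\nu$, each computation sees only one block of $U$, so it queries $U$ with probability at most $B2^{-(m-1)n}$. Apply Claim 2.2 conditionally on the oracle, $U$ and the examples. For every time $u$, the null run satisfies

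$$
\mathbb P\big(\theta_u\text{ is revealing},\ L_S^\circ(\theta_0)\le1\big)\le(N+1)B\big(2^{-n}+e^\beta2^{-(m-1)n}\big)\le4B^22^{-n}=:p.
$$

Now apply (4) conditionally on the oracles, the examples and $\theta_0$. Averaged over the event $L_S^\circ(\theta_0)\le1$, the KL divergence of the null path from the true path is at most

$$
\frac\beta4(2B)^2\,t\,p\le B^4p.
$$

By Pinsker's and Jensen's inequalities, the true prediction is correct with probability at most

$$
\tfrac12+B2^{-n}+0.1+p+\sqrt{B^4p/2}.
$$

For $B\le2^{n/7}$ and $n\ge C$, this is at most $2/3$. $\square$
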